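# How Should Expected-Value Constraints Share Their Neighbors?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nearest-neighbor approximations of contextual expected-value-constrained programs evaluate every constraint on the same observations, with equal weights. We ask whether this is the best use of the data. For convex programs with $d$ variables, $T\ge2$ constraints and safety margin $\kappa$, we determine, up to logarithmic factors, how many neighbors are needed in the worst case for the computed solution to be feasible. Weights common to all constraints need $d/\kappa^2$ neighbors. The best assignment of equally weighted neighbors to constraints needs $\min\{d/\kappa^2,\ Td/\kappa+T/\kappa^2\}$. A new rule with geometrically graded weights needs only $d/\kappa+T/\kappa^2$, and no rule with rational weights improves on both it and the common rule. No constraint qualification, strong convexity or regularization term is used.

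**Keywords:** Expected-value constraints, Contextual optimization, Sample average approximation, Sample complexity

## 1 Introduction

Decisions under uncertainty usually have to meet several requirements at once. A portfolio, for example, may have to reach a target return while respecting risk budgets at several levels. When features are observed before the decision is made, each requirement involves a conditional expectation. A standard approximation replaces it by an average over nearby observations [1], and the resulting decision may violate the true constraints [6].

Rahimian and Pagnoncelli [10] study this issue for contextual expected-value-constrained programming (ECP). They tighten the constraints by a margin $\kappa$, evaluate all of them on the $k$ nearest neighbors (kNN) of the observed features, and estimate the dataset size needed for feasibility. Nothing in their formulation, however, requires different constraints to use the same neighbors. We ask how the neighbors should be divided and weighted among the constraints.

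The finite-sample theory of sample average approximation (SAA) with such constraints rests on uniform deviation bounds, either global [15] or localized [9]. With $d$ variables these give worst-case sample sizes of order $d/\kappa^2$. Independent samples for different constraints are discussed in [13, Section 5.1], with regard to consistency and asymptotic variance.

More is known when only the objective is random. Empirical minimizers can overfit [12]. Feldman [5] showed that they may need $d/\kappa$ samples to reach accuracy $\kappa$, and that uniform convergence may need $d/\kappa^2$. Carmon, Livni and Yehudayoff [4] proved that $\tilde O(d/\kappa+1/\kappa^2)$ samples suffice for empirical minimizers. Burla and Livni [3] constructed, in linear dimension, a unique minimizer that overfits. Dimension-free rates are available through regularization [8, 12] or stochastic approximation [7]. Our subject is the weighted approximation itself, and our lower bounds do not apply to those other methods.

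We answer the question for three classes of weights. In the table, $T$ is the number of constraints, $\rho\le1/T$ is the failure probability, and $\ell=\log(T/\rho)$. With $d_x$ features, the dataset size is of order $\kappa^{-d_x}$ times the number of neighbors.

| Weights | Neighbors necessary and sufficient | Sharp up to |
|---|---|---|
| Common to all constraints, $T\ge2$ | $(d+\ell)/\kappa^2$ | constants |
| Uniform on a subset chosen for each constraint | $\min\{(d+\ell)/\kappa^2,\ Td/\kappa+T\ell/\kappa^2\}$ | constants |
| Arbitrary rational weights | $\min\{(d+\ell)/\kappa^2,\ d/\kappa+T\ell/\kappa^2\}$ | $\mathrm{polylog}(1/\kappa)$ |

Our main contribution is the rule behind the last row, in which the dimension and the number of constraints enter additively. If $d=\kappa^{-2}$ and $T=\kappa^{-1}$, it needs about $\kappa^{-3}$ neighbors, whereas every rule in the first two rows needs $\kappa^{-4}$. The gain persists when there are no features and the observations are identically distributed.

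Our second contribution is the set of lower bounds. They show in particular that, under common weights, a second constraint raises the cost of the dimension from $d/\kappa$ to $d/\kappa^2$.

The upper bounds build on the use of nonnegative Bregman divergences in [4]. The lower bounds use the functions of [5], together with the idea, found in [3], of decoding the sample inside a convex program. To our knowledge, the graded rule, its analysis and the three-way classification are new.

Section 2 defines the weighting rules. Section 3 states and proves the guarantees, and Section 4 concludes.

*Notation:* Norms are Euclidean, $[n]=\{1,\dots,n\}$, and $c,C$ denote positive absolute constants. A centered variable $Z$ is sub-Gaussian with variance proxy $\sigma^2$ if $\mathbb E e^{\lambda Z}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda$. A *tangent* to a concave function $B:\mathbb R^d\to\mathbb R$ at $\bar u$ is an affine function $b\ge B$ with $b(\bar u)=B(\bar u)$.

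## 2 Contextual ECP with Constraint-Specific Weights

### 2.1 The Problem and its Approximation

Let $(X,Y)$ be a random pair with features $X\in\mathcal X\subseteq[0,1]^{d_x}$, and put $m_t(u;x)=\mathbb E[G_t(u,Y)\mid X=x]$ for $t\in[T]$. The contextual ECP of [10] is

$$
f^*_\epsilon(x)=\min_{u\in\mathcal U_\epsilon(x)}f(u),\qquad
\mathcal U_\epsilon(x)=\{u\in\mathcal U: m_t(u;x)\ge\epsilon,\ t\in[T]\}.
$$

We observe i.i.d. copies $(X^i,Y^i)$, $i\in[n]$. A *rule* produces probability vectors $w_1,\dots,w_T\in\mathbb R^n$ from the query $x$, the features $X^1,\dots,X^n$ and independent randomization. It may depend on $n,d,T,\kappa,\rho$, but not on the responses or on $(\mathcal U,f,G)$. With $\alpha=\epsilon+\kappa$, we solve

$$
\min_{u\in\mathcal U}f(u)\quad\text{s.t.}\quad M_t(u):=\sum_{i\in[n]}w_t^iG_t(u,Y^i)\ge\alpha,\quad t\in[T].
\tag{W-ECP}
$$

When (W-ECP) is feasible, $\hat u$ denotes its optimal solution of least norm. This is well defined under Assumption 1 below.

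A rule is *common* if $w_1=\dots=w_T$, and *flat* if each $w_t$ is uniform on its support. It is *discrete* if $(w_1,\dots,w_T)$ takes countably many values. Flat rules, rules with rational weights and rules determined by distance ranks are all discrete.

### 2.2 Three Rules

Select the $k$ nearest neighbors of $x$, breaking ties by independent uniform labels. List them by their index $i$, not by distance, and cut the list into consecutive blocks.

**Definition 1.** Let $J=\lceil\log_2(24/\kappa)\rceil$.

- *Shared rule.* Every constraint gives weight $1/k$ to all $k$ neighbors. This is the rule of [10].
- *Split rule.* Here $k=Tq$. Every constraint averages over its own block of $q$ neighbors.
- *Graded rule.* Here $k=q_0+TJq$. One block of $q_0$ neighbors, the *anchor*, is used by all constraints. Every constraint also has $J$ private blocks of size $q$. It gives total weight $2^{-j}$ to its $j$th private block and total weight $2^{-J}$ to the anchor, uniformly within each block.

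Sharing is risky because the other constraints can steer the solution to a point where the shared data overestimate constraint $t$. In the graded rule the shared data have weight $O(\kappa)$, so this error is harmless. We will show that the anchor nevertheless prevents overfitting of the lightest private block, and that each private block does the same for the next heavier one.

## 3 Finite Dataset Guarantees of (W-ECP)

We work under the following assumptions.

**Assumption 1.** The set $\mathcal U\subset\mathbb R^d$ is nonempty, compact and convex, with diameter at most $1$. The function $f:\mathbb R^d\to\mathbb R$ is convex. Each $G_t$ is measurable in $y$, and is concave and $1$-Lipschitz in $u\in\mathbb R^d$.

**Assumption 2.** For all $u\in\mathcal U$ and $t\in[T]$, the function $m_t(u;\cdot)$ is $1$-Lipschitz. Given $X=x$, the variable $G_t(u,Y)-m_t(u;x)$ is sub-Gaussian with variance proxy $1$.

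**Assumption 3.** There is $\vartheta>0$ with $P\{\|X-x\|\le r\}\ge\vartheta r^{d_x}$ for all $x\in\mathcal X$ and $r\in(0,1]$.

The unit constants can be arranged by rescaling $u$ and $G_t$. Convexity is the main addition to the setting of [10]. It holds for the integrated chance, CVaR and second-order dominance constraints considered there.

### 3.1 Main Results

**Theorem 1.** *Suppose that Assumptions 1–3 hold. Let $\kappa\in(0,1]$, $\rho\in(0,1/2]$ and $\ell=\log(T/\rho)$. For a sufficiently large absolute constant $C$, use one of the following:*

1. *the shared rule with $k\ge C(d+\ell)/\kappa^2$;*
2. *the split rule with $q\ge C(d/\kappa+\ell/\kappa^2)$;*
3. *the graded rule with $q_0\ge C(dJ+\ell)/\kappa$ and $q\ge CJ^2(\ell+\log J)/\kappa^2$.*

*Let $n\ge4k\vartheta^{-1}(4/\kappa)^{d_x}$ and fix $x\in\mathcal X$. With probability at least $1-\rho$, the following hold for every $x'\in\mathcal X$ with $\|x'-x\|\le\kappa/4$.*

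*(i) If (W-ECP) is feasible, then $\hat u\in\mathcal U_\epsilon(x')$.*

*(ii) If $\mathcal U_{\epsilon+2\kappa}(x')\neq\emptyset$, then (W-ECP) is feasible and $f(\hat u)\le f^*_{\epsilon+2\kappa}(x')$.*

For the converse, let $X$ be uniform on $[0,1]^{d_x}$ and fix a query $x$. Call a rule *reliable* if

$$
P\{\text{(W-ECP) is feasible and }\hat u\notin\mathcal U_\epsilon(x)\}\le\rho
$$

for every instance that satisfies Assumptions 1–2 and has $\mathcal U_\epsilon(x)\ne\emptyset$.

**Theorem 2.** *Let $\kappa\le1/300$, $\rho\le10^{-3}$ and $\ell_0=\log(1/\rho)$. Every reliable discrete rule satisfies $n\ge c\,(72\kappa)^{-d_x}k_*$, where*

*(a) $k_*=(d+\ell_0)/\kappa^2$ if the rule is common and $T\ge2$;*

*(b) $k_*=\min\{(d+\ell_0)/\kappa^2,\ Td/\kappa+T\ell_0/\kappa^2\}$ if the rule is flat;*

*(c) $k_*=\min\{(d+\ell_0)/\kappa^2,\ d/\kappa+T\ell_0/\kappa^2\}$ in general.*

Uniform features satisfy Assumption 3 with $\vartheta=d_x^{-d_x/2}$, and $\ell\le2\ell_0$ when $\rho\le1/T$. The two theorems therefore give the following.

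**Corollary 1.** *In the setting of Theorem 2, fix $d_x$ and let $\rho\le1/T$. The least dataset size that admits a reliable discrete rule is of order $\kappa^{-d_x}k_*$ in cases (a) and (b). In case (c) the same holds up to a factor $O(J^3\log J)$.*

Thus, among flat rules, it is optimal up to constants to share all neighbors or none.

**Remark 1.** The set $\mathcal X$ has a $\kappa/4$-net with at most $(5\sqrt{d_x}/\kappa)^{d_x}$ points. If queries are rounded to this net, a union bound makes Theorem 1 hold for all contexts simultaneously, with $\ell$ increased by $d_x\log(5\sqrt{d_x}/\kappa)$. Without features, the proofs of both theorems apply with $n=k$ and without the factors involving $d_x$.

**Remark 2.** The guarantee in [10] concerns the whole approximate feasible set, whereas ours concerns the solution. This change is necessary. The last two paragraphs of the proof of Lemma 6, applied with $I$ in place of $S_t$, show that inclusion of the whole set requires order $d/\kappa^2$ neighbors under any weights, even when $T=1$.

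### 3.2 Proofs of the Upper Bounds

We use two standard facts about finite concave functions [11, Theorems 23.8 and 27.4]. A tangent to a sum is a sum of tangents at the same point. If $\bar u$ maximizes $B$ over a convex set, then some tangent to $B$ at $\bar u$ is at most $B(\bar u)$ on that set.

Write $u\preceq u'$ if $(f(u),\|u\|)\le(f(u'),\|u'\|)$ lexicographically. The sets $\{u:u\preceq u'\}$ are convex, and every nonempty compact convex set has a unique least point. The first lemma takes the place of a constraint qualification.

**Lemma 1.** *Let $K\subseteq\mathcal U$ be nonempty, compact and convex, let $B:\mathbb R^d\to\mathbb R$ be concave, and let $\beta>0$. There are $\bar u\in K$ and a tangent $b$ to $B$ at $\bar u$ with the following property. If $M:\mathbb R^d\to\mathbb R$ is concave, $M(\bar u)\ge B(\bar u)-\beta$, and $\hat u$ is the least point of $\{u\in K:M(u)\ge\alpha\}$, then*

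$$b(\hat u)\le M(\hat u)+\beta .$$

*Proof.* If $\max_KB\le\alpha+\beta$, take a maximizer $\bar u$ and a tangent with $b\le B(\bar u)$ on $K$. Then $b(\hat u)\le\alpha+\beta\le M(\hat u)+\beta$.

Otherwise, let $\bar u$ be the least point of $\{u\in K:B(u)\ge\alpha+\beta\}$, and put $K'=\{u\in K:u\preceq\bar u\}$. We have $B<\alpha+\beta$ on $K'\setminus\{\bar u\}$. Hence $\bar u$ maximizes $B$ on the convex set $K'$, and we choose $b$ with $b\le B(\bar u)$ on $K'$.

Since $M(\bar u)\ge\alpha$, we have $\hat u\in K'$. If $\hat u=\bar u$, the conclusion is the hypothesis on $M$. If not, continuity of $B$ along the segment from $\hat u$ to $\bar u$ gives $B(\bar u)\le\alpha+\beta$. Again $b(\hat u)\le\alpha+\beta\le M(\hat u)+\beta$. □

In the next two lemmas, $G$ is as in Assumption 1 and $h(u)=\mathbb EG(u,Y)$. We assume that $G(u,Y)-h(u)$ has variance proxy $2$ for $u\in\mathcal U$, and we let $\hat H$ be the average of $G(\cdot,Y^i)$ over $q$ independent copies of $Y$.

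Subdifferentiation commutes with expectation for such functions [13, Theorem 7.47]. Thus any tangent $a$ to $h$ at $\bar u\in\mathcal U$ can be written as $a=\mathbb Ea_Y$, where $a_y$ is a tangent to $G(\cdot,y)$ at $\bar u$ that is measurable in $y$. The average $\hat a$ of the $a_{Y^i}$ is a tangent to $\hat H$ at $\bar u$. We call it the *sampled tangent*.

Part (ii) below is a chained version of the Bregman divergence estimate of [4].

**Lemma 2.** *Fix $a$ as above and let $z\ge1$.*

*(i) With probability at least $1-3e^{-z}$, we have $|\hat a-a|\le5\sqrt{z/q}$ on $\mathcal U$.*

*(ii) With probability at least $1-e^{-z}$, we have $a-h\le2(\hat a-\hat H)+600(d+z)/q$ on $\mathcal U$.*

*Proof.* (i) At $\bar u$ the difference is at most $2\sqrt{z/q}$, except with probability $2e^{-z}$. The slopes of the $a_y$ have norm at most $1$, so the slope of $\hat a-a$ has expected norm at most $q^{-1/2}$. By the bounded differences inequality, this norm is at most $(1+\sqrt{2z})/\sqrt q$, except with probability $e^{-z}$. Add the two bounds.

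(ii) Put $\Delta_y=a_y-G(\cdot,y)$, $\Delta=a-h$ and $\hat\Delta=\hat a-\hat H$. These functions are nonnegative, are $2$-Lipschitz and vanish at $\bar u$.

For each $j\ge1$, cover $\mathcal U$ by at most $20^{jd}$ compact subsets of diameter at most $4^{-j}$, and choose a minimizer of $\Delta$ in each. For $u\in\mathcal U$, let $u_j$ be the point chosen in a subset containing $u$, and let $u_0=\bar u$. Then $\|u_j-u\|\le4^{-j}$ and $\Delta(u_j)\le\Delta(u)$.

The increment $V=\Delta_Y(u_j)-\Delta_Y(u_{j-1})$ satisfies both $|V|\le10\cdot4^{-j}$ and $|V|\le\Delta_Y(u_j)+\Delta_Y(u_{j-1})$. Hence $\mathbb EV^2\le20\cdot4^{-j}\Delta(u)$.

By Bernstein's inequality [2, Theorem 2.10], if $|V|\le v$, then the mean of $q$ copies of $V$ is at least $\mathbb EV-\sqrt{2s\,\mathbb EV^2}-vs/3$, except with probability $e^{-qs}$. Put $\eta=(6d+1+z)/q$. Apply this inequality with $s=j\eta$ to each of the at most $e^{6jd}$ pairs $(u_j,u_{j-1})$, for every $j$. The total failure probability is at most $\sum_{j\ge1}e^{-j(1+z)}\le e^{-z}$. Outside this event, summing over $j$ gives, for all $u\in\mathcal U$,

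$$
\Delta(u)-\hat\Delta(u)\le\sum_{j\ge1}\Big(2^{-j}\sqrt{40j\eta\Delta(u)}+\tfrac{10}3j4^{-j}\eta\Big)
\le\sqrt{80\eta\Delta(u)}+2\eta\le\tfrac12\Delta(u)+42\eta .
$$

Rearranging proves (ii). □

The anchor influences all constraints, so we need a property of it that refers to no particular tangent. The next lemma provides one: up to a small error, $2\hat H$ is the sum of $h$ and a concave function.

**Lemma 3.** *Let $\gamma\in(0,1]$, $z\ge1$ and $q\ge600\,(d+d\log(18/\gamma)+z)/\gamma$. With probability at least $1-e^{-z}$, there is a concave $\psi:\mathbb R^d\to\mathbb R$ such that $|2\hat H-h-\psi|\le\gamma$ on $\mathcal U$.*

*Proof.* Take a $\gamma/6$-net of $\mathcal U$ with at most $(18/\gamma)^d$ points. At each net point $p$, fix a tangent $a_p$ to $h$, with sampled tangent $\hat a_p$. Define the concave function $\psi=\min_p(2\hat a_p-a_p)$.

By Lemma 2(ii) and a union bound, with probability at least $1-e^{-z}$ we have $2\hat H-h\le2\hat a_p-a_p+\gamma$ on $\mathcal U$ for every $p$. Thus $2\hat H-h\le\psi+\gamma$.

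Conversely, $2\hat a_p-a_p$ and $2\hat H-h$ are $3$-Lipschitz and agree at $p$. Using the nearest net point gives $\psi\le2\hat H-h+\gamma$ on $\mathcal U$. □

*Proof of Theorem 1.*

**Step 1: reduction to an i.i.d. sample.** The number of observations within distance $\kappa/4$ of $x$ is binomial with mean at least $4k$. By Chernoff's bound it exceeds $k$, except with probability $e^{-k}\le\rho/2$.

Condition on the index set of the $k$ nearest neighbors and on the distance and tie-breaking label of the $(k+1)$st, assuming that this distance is at most $\kappa/4$. Listed by index, the $k$ neighbors are then i.i.d. Their law is that of an observation conditioned to precede the given distance and label. Let $h_t$ be the mean of $G_t(\cdot,Y)$ under this law. By Assumption 2,

$$
|h_t(u)-m_t(u;x')|\le\kappa/2\qquad(u\in\mathcal U,\ \|x'-x\|\le\kappa/4).\tag{1}
$$

By Assumption 2 and Hoeffding's lemma, $G_t(u,Y)-h_t(u)$ has variance proxy $2$.

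For (ii), let $u^\circ$ minimize $f$ over $\{u\in\mathcal U:h_t(u)\ge\alpha+\kappa/2,\ t\in[T]\}$. By (1), this set contains every $\mathcal U_{\epsilon+2\kappa}(x')$, so there is nothing to prove if it is empty. All three rules have $\|w_t\|^2\le2\kappa^2/(C\ell)$. Therefore

$$P\{M_t(u^\circ)<\alpha\}\le\exp\{-\kappa^2/(16\|w_t\|^2)\}\le\rho/(4T),$$

and (ii) fails with conditional probability at most $\rho/4$.

For (i), it suffices by (1) to show for each $t$ that, except with probability $\rho/(4T)$,

$$
M_t(\hat u)\le h_t(\hat u)+\kappa/2\quad\text{whenever }\hat u\text{ exists}.\tag{2}
$$

Fix $t$ and drop it from the notation. Let $K\subseteq\mathcal U$ be the set cut out by the other constraints of (W-ECP). Then $\hat u$ is the least point of $\{u\in K:M(u)\ge\alpha\}$. If $K$ is empty, (2) holds vacuously.

**Step 2: the shared rule.** The increment of $M-h$ between $u$ and $u'$ has variance proxy $\|u-u'\|^2/k$. Dudley's tail bound [14, Theorem 8.1.6], together with concentration at one point, gives $\sup_{\mathcal U}|M-h|=O(\sqrt{(d+z)/k})$, except with probability $4e^{-z}$. Taking $z=\log(16T/\rho)$ proves (2).

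**Step 3: the split rule.** Condition on the blocks of the other constraints, which fixes $K$. Let $z=\log(16T/\rho)$ and $\delta=5\sqrt{z/q}$. Apply Lemma 1 with $B=h$ and $\beta=\delta$, and call the resulting tangent $a$. Suppose that both events of Lemma 2 hold, with $\hat H=M$.

Then $M(\bar u)=\hat a(\bar u)\ge h(\bar u)-\delta$, so $a(\hat u)\le M(\hat u)+\delta$ and $(\hat a-M)(\hat u)\le2\delta$. By Lemma 2(ii),

$$
M(\hat u)\le\hat a(\hat u)\le a(\hat u)+\delta\le h(\hat u)+5\delta+600(d+z)/q .
$$

This proves (2).

**Step 4: the graded rule.** Let $\hat H_0$ be the anchor average of constraint $t$, and let $\hat H_1,\dots,\hat H_J$ be its private block averages. Put $\gamma=\kappa/32$. Except with probability $\rho/(8T)$, there is a concave $\psi$ such that

$$
|2\hat H_0-h-\psi|\le\gamma\quad\text{and}\quad\hat H_0-h\le3\qquad\text{on }\mathcal U.\tag{3}
$$

The first bound is Lemma 3. The second follows from concentration at one point, because $\hat H_0-h$ is $2$-Lipschitz.

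Condition on an anchor satisfying (3) and on the private blocks of the other constraints. This fixes $K$ and $\psi$. Setting $\hat H_{J+1}:=h$, we can write

$$
M=\sum_{i=1}^{J+1}2^{-i}\hat H_i+2^{-J-1}\psi+R,\qquad|R|\le2^{-J-1}\gamma\ \text{ on }\mathcal U .
$$

Let $z=\log(24TJ^2/\rho)$ and $\delta=5\sqrt{z/q}$. We claim that for each $j\in[J]$, except with probability $3Je^{-z}$,

$$
\hat H_j(\hat u)\le\hat H_{j+1}(\hat u)+10\delta+2^{j+1-J}\gamma\quad\text{whenever }\hat u\text{ exists}.\tag{4}
$$

To prove the claim, condition also on the blocks $1,\dots,j-1$. Define

$$
\Gamma=\sum_{1\le i<j}2^{-i}\hat H_i+2^{-J-1}\psi,\qquad
\nu=\sum_{i=j}^{J+1}2^{-i}\le2^{1-j},\qquad
\beta=2^{1-j}\delta+2^{-J-1}\gamma .
$$

Apply Lemma 1 to $B=\Gamma+\nu h$, which is now a fixed concave function. Its tangent at $\bar u$ decomposes as $b=g+\nu a$, where $g$ and $a$ are tangents to $\Gamma$ and $h$ at $\bar u$. These choices are made separately for each value of the conditioned data. The event (4) does not involve them, so they need not be made measurably.

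For $j\le i\le J$, let $\hat a_i$ be the sampled tangent of $a$ in block $i$, and put $\hat a_{J+1}=a$. By Lemma 2(i), except with probability $3Je^{-z}$, all of them are within $\delta$ of $a$ on $\mathcal U$. In that case,

$$
M(\bar u)-B(\bar u)=\sum_{i=j}^{J+1}2^{-i}(\hat a_i-a)(\bar u)+R(\bar u)\ge-\beta ,
$$

so Lemma 1 gives $(b-M)(\hat u)\le\beta$. On the other hand,

$$
b-M=(g-\Gamma)+\sum_{i=j}^{J+1}2^{-i}(\hat a_i-\hat H_i)+\Big[\sum_{i=j}^{J+1}2^{-i}(a-\hat a_i)-R\Big].
$$

The bracket is at least $-\beta$ on $\mathcal U$, and every other term is nonnegative. Keeping only the term $i=j+1$ of the first sum yields

$$
(\hat a_{j+1}-\hat H_{j+1})(\hat u)\le2^{j+2}\beta=8\delta+2^{j+1-J}\gamma .
$$

Since $\hat H_j\le\hat a_j\le\hat a_{j+1}+2\delta$ on $\mathcal U$, this proves (4).

All $J$ inequalities (4) hold together, except with probability $3J^2e^{-z}=\rho/(8T)$. Telescoping them gives $\hat H_j(\hat u)\le h(\hat u)+10J\delta+4\gamma$ for every $j\in[J]$. Using (3) for the anchor, we conclude that

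$$
M(\hat u)-h(\hat u)\le10J\delta+4\gamma+3\cdot2^{-J}\le\frac\kappa4+\frac\kappa8+\frac\kappa8 .
$$

This is (2). □

### 3.3 Proofs of the Lower Bounds

Fix a reliable discrete rule and put $\tau=9\kappa<1/32$. We construct instances with $\epsilon=0$ and $\alpha=\tau$ in which the diameter, the Lipschitz constants and the variance proxy are at most $3$. Replacing $(\mathcal U,f,G_t)$ by $(\mathcal U/3,\ f(3\,\cdot),\ G_t(3\,\cdot,y)/9)$ gives admissible instances with margin $\kappa$. Unused coordinates are fixed at zero, and unused constraints are $G_t\equiv\tau$. The infeasible solutions below are unique optima, so tie-breaking plays no role.

The joint law of the features and weights is the same in every instance, and each instance restricts this law in a different way. Let

$$I=\{i\in[n]:\|X^i-x\|\le4\tau\}.$$

The first restriction is the usual one on bias and variance.

**Lemma 4.** *For each $t$, with probability at least $0.9$, we have $\sum_{i\in I}w_t^i\ge3/4$ and $\|w_t\|^2\le2\tau^2/\ell_0$.*

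*Proof.* Minimize $r\in[-1,1]$, with $G_t(r,y)=r+y$ and $Y=\|X-x\|+Z$ for an independent standard normal $Z$. The true constraint at $x$ is $r\ge0$. The solution violates it whenever $\sum_iw_t^iY^i>\tau$.

Put $\mu=\sum_iw_t^i\|X^i-x\|$, and let $\bar\Phi$ be the normal tail function. Reliability gives $\mathbb E\,\bar\Phi((\tau-\mu)/\|w_t\|)\le\rho$. Hence $P\{\mu>\tau\}\le2\rho$. Since $\bar\Phi(s)\ge e^{-s^2}/3$ for $s\ge0$, we also have $P\{\|w_t\|^2>2\tau^2/\ell_0\}\le3\sqrt\rho$. Finally, $2\rho+3\sqrt\rho\le0.1$, and $\mu\le\tau$ leaves weight at most $1/4$ outside $I$. □

For the next two lemmas, assume that $d\ge140$ and put $D=\lfloor d/14\rfloor\ge10$. There are unit vectors $e_A\in\mathbb R^{12D}$, indexed by the subsets $A\subseteq[D]$, whose pairwise inner products are at most $1/2$. Indeed, normalized random sign vectors fail with probability at most $4^De^{-3D/2}<1$. Following [5], for a family $\mathcal A$ of such subsets define

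$$
\varphi_{\mathcal A}(v)=\max\Big\{0,\ \max_{A\in\mathcal A}\big(2\langle e_A,v\rangle-1\big)\Big\}.
$$

This function is convex and $2$-Lipschitz, and it takes values in $[0,1]$ on the unit ball. It satisfies $\varphi_{\mathcal A}(0)=0$ and $\varphi_{\mathcal A}(e_A)=\mathbb 1\{A\in\mathcal A\}$.

**Lemma 5.** *For each $t$, with probability at least $0.99$, more than $D/(16\tau)$ indices $i\in I$ have $w_t^i>0$.*

*Proof.* Choose $\lambda>0$ such that, with probability at least $0.995$, all positive entries of $w_t$ exceed $\lambda$. Write $u=(r,s,v)$ and take

$$
\mathcal U=[-1,1]\times\operatorname{conv}\{(\mathbb 1_A/\sqrt D,\ e_A):A\subseteq[D]\},\qquad f(u)=r-\lambda\sum_{l\in[D]}s_l .
$$

Given $X=x'$, let $Y$ equal each label $l\in[D]$ with probability $(4\tau-\|x'-x\|)_+/D$, and let $Y=0$ otherwise. Set

$$
G_t(u,0)=r,\qquad G_t(u,l)=r-s_l-\varphi_{\{A:\,l\in A\}}(v).
$$

Points with $r=1$ are truly feasible.

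Condition on features and weights for which the positive entries of $w_t$ exceed $\lambda$ and the conclusion of the lemma fails. Let $W_l$ be the total weight of the observations with label $l$, and let $A=\{l\in[D]:W_l=0\}$. Then $\mathbb E(D-|A|)\le4\tau\cdot D/(16\tau)=D/4$. Hence $|A|\ge D/2$ with probability at least $1/2$.

Every feasible point of (W-ECP) has $f(u)\ge\tau+\sum_l(W_l-\lambda)s_l$. Over the cube $[0,D^{-1/2}]^D$, the right-hand side is minimized only at the vertex $s=\mathbb 1_A/\sqrt D$, and this value of $s$ forces $v=e_A$. The point $(\tau,\mathbb 1_A/\sqrt D,e_A)$ is feasible and attains the bound, so it is the unique solution.

Its true constraint value is at most $\tau-4\tau|A|/D$, which is negative when $|A|\ge D/2$. By reliability, the conclusion of the lemma fails with probability at most $2\rho+0.005\le0.01$. □

The last lemma shows that sharing is costly. Put $T'=\min\{T,D\}$, and for $t\in[T']$ define

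$$
S_t=\{i\in I:w_l^i>0\text{ for some }l\in[T']\setminus\{t\}\}.
$$

**Lemma 6.** *For each $t\in[T']$, the event*

$$
E_t=\Big\{\|w_t\|\le\tau,\quad|I|\le\frac D{2048\tau^2},\quad\sum_{i\in S_t}w_t^i\ge\frac14\Big\}
$$

*has probability at most $0.01$.*

*Proof.* We may assume that $T'\ge2$. Throughout, $l$ ranges over $[T']\setminus\{t\}$. We build an instance in which these constraints report their observations to the solution.

Since the rule is discrete, there is a finite set $\mathcal W$ that contains $(w_1,\dots,w_T)$ with probability at least $0.995$. Let $\Xi$ be the set of pairs consisting of a tag in $[100n^2]$ and a sign vector $\omega=(\omega_A)_{A\subseteq[D]}$. Let $Y=(\chi,\xi)$, where $\chi=\mathbb 1\{\|X-x\|\le4\tau\}$, and $\xi$ is uniform on $\Xi$ and independent of $X$.

Let $\mu_l$ be the measure on $\Xi$ that puts mass $w_l^i$ at $\xi^i$ for each $i\in I$. For weights in $\mathcal W$, it belongs to a finite set $\mathcal M$ of measures with at most $n$ atoms. Since $|\Xi|>2n$, the difference of two distinct members of $\mathcal M$ is not constant on $\Xi$. A generic $g:\Xi\to\mathbb R$ with $\sum_\xi g(\xi)=0$ therefore makes $\mu\mapsto\int g\,d\mu$ injective on $\mathcal M$. Fix such a $g$, scaled so that $|g|\le\tau/D$.

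Let $\Lambda$ be the finite set of vectors $(\int g\,d\mu_l)_l$ with all $\mu_l\in\mathcal M$. Each $s\in\Lambda$ determines the measures, and hence the union of their supports. Let $A(s)$ be the first subset $A$, in a fixed order, that maximizes the sum of $\omega_A$ over this union. With $\Psi(s)=\sum_l\exp(s_l)$ and $u=(r,s,v)$, define

$$
\mathcal U=\operatorname{conv}\Big(\{(\Psi(s),s,e_{A(s)}):s\in\Lambda\}\cup\{(\Psi(0)+1,0,0)\}\Big),\qquad f(u)=r,
$$

$$
G_l(u,y)=\tau+s_l-\chi\,g(\xi),\qquad G_t(u,y)=\tfrac12-\tau-\varphi_{\{A:\,\omega_A=-1\}}(v).
$$

The conditional means do not depend on the context, and $(\Psi(0)+1,0,0)$ is truly feasible.

For weights in $\mathcal W$, the constraints $l\ne t$ of (W-ECP) read $s\ge\hat s$, where $\hat s=(\int g\,d\mu_l)_l\in\Lambda$. The function $\Psi$ is strictly convex and strictly increasing in each coordinate. By Jensen's inequality, the unique minimizer of $r$ under these constraints is $(\Psi(\hat s),\hat s,e_{\hat A})$, where $\hat A=A(\hat s)$.

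When $v=e_A$ we have $G_t=\omega_A/2-\tau$, whose true mean is $-\tau$. Hence this minimizer solves (W-ECP) and is truly infeasible whenever

$$
Z:=\sum_{i\in[n]}w_t^i\,\omega^i_{\hat A}\ge4\tau .\tag{5}
$$

Condition on features and weights such that $E_t$ holds and the weights lie in $\mathcal W$. The tags are distinct with probability at least $0.99$. Condition on such tags as well. Then $\hat A$ is the first maximizer of $\Sigma_A:=\sum_{i\in S_t}\omega_A^i$. By $E_t$ and the Cauchy–Schwarz inequality, $N=|S_t|$ satisfies $1/(16\tau^2)\le N\le D/(2048\tau^2)$.

Let $F$ be the event that $N$ signs sum to at least $24\tau N$. For independent signs with mean $32\tau$, Chebyshev's inequality shows that $F$ has probability at least $3/4$. The likelihood ratio of this law against fair signs has second moment $(1+1024\tau^2)^N\le e^{D/2}$. By Cauchy–Schwarz, $F$ has probability at least $\frac9{16}e^{-D/2}$ under fair signs. The $2^D$ sums $\Sigma_A$ are independent, so $\Sigma_{\hat A}\ge24\tau N$ with probability at least $1-\exp(-\frac9{16}2^De^{-D/2})\ge0.97$.

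Condition finally on all the sums, with $\Sigma_{\hat A}\ge24\tau N$. The signs $\omega^i_{\hat A}$, $i\in S_t$, form a uniformly random arrangement with the given sum. They have means at least $24\tau$ and nonpositive covariances. The signs with $i\notin S_t$ remain independent and fair. Thus $Z$ has mean at least $6\tau$ and variance at most $\|w_t\|^2\le\tau^2$, and (5) holds with probability at least $3/4$. Since $0.99\cdot0.97\cdot0.75>1/2$, reliability gives $P(E_t)\le2\rho+0.005\le0.01$. □

*Proof of Theorem 2.* Put $\bar k=\mathbb E|I|\le n(8\tau)^{d_x}=n(72\kappa)^{d_x}$. We show that $\bar k\ge ck_*$.

Lemma 4 and Cauchy–Schwarz give $\bar k\ge\ell_0/(4\tau^2)$. If $d<140$ or $\bar k>D/(20480\tau^2)$, it follows that $\bar k\ge c(d+\ell_0)/\kappa^2$, and all three claims hold. Assume from now on that

$$
d\ge140,\qquad\bar k\le D/(20480\tau^2).\tag{6}
$$

By Markov's inequality, $|I|\le D/(2048\tau^2)$ with probability at least $0.9$.

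The sets $P_t=\{i\in I\setminus S_t:w_t^i>0\}$, $t\in[T']$, are disjoint subsets of $I$. For each $t\in[T']$, with probability at least $3/4$, the bound on $|I|$ and the conclusions of Lemmas 4 and 5 hold while $E_t$ fails. Since $\ell_0\ge2$, the weight of $S_t$ is then less than $1/4$. Consequently,

$$
\sum_{i\in P_t}w_t^i\ge\frac12,\qquad|P_t|\ge\frac1{4\|w_t\|^2}\ge\frac{\ell_0}{8\tau^2}.\tag{7}
$$

For a common rule with $T\ge2$, the set $P_t$ is empty. Thus (6) is impossible, which proves (a).

For any rule, taking expectations in (7) and summing over $t$ gives $\bar k\ge3T'\ell_0/(32\tau^2)$. By (6) this forces $T'<D$, so $T'=T$. Lemma 5 also gives $\bar k\ge0.99D/(16\tau)$. Together these bounds prove (c).

For a flat rule, $\|w_t\|^{-2}$ is the size of the support of $w_t$. On the event considered in (7), Lemma 5 then gives $|P_t|\ge D/(64\tau)$. Hence $\bar k\ge3TD/(256\tau)$ as well, which proves (b). □

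## 4 Conclusions

The way neighbors are allocated among constraints changes the order of the dataset size needed for feasibility. With common weights, two constraints already incur the full cost of uniform convergence. Disjoint blocks avoid that cost but pay for the dimension once per constraint. Graded weights pay for it once in total, and (W-ECP) keeps the same variables and constraints.

These are worst-case results. The hard instances use polytopes with exponentially many vertices, and the instance in Lemma 6 requires very high numerical precision. We have not tested the rules numerically, and we claim no gain for structured problems such as the linear portfolio constraint in [10].

Two questions remain open. One is whether the polylogarithmic factor in Corollary 1 is necessary. The other is whether Theorem 2 extends to continuously distributed weights, since discreteness is used only in Lemma 6.
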